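# The number of actuators needed for semiglobal stabilization of nonautonomous semilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonautonomous parabolic equations in a bounded smooth or rectangular domain of dimension $d\le3$, with bounded coefficients and a reaction term of arbitrary sign and $H^1$-subcritical growth $|y|^p$. We ask how many actuators, chosen once for the whole class, are needed to stabilize every initial state of $H^1$-norm at most $R$. For large $R$ this number has the exact order $R^{d(p-1)/(p+1)}$, unless $d=3$ and $4\le p<5$. In that range a second exponent takes over, and we find the number up to a logarithmic factor. For every $M$ above our sufficient number, we also find the exact order of the best transient bound attainable with $M$ actuators. The upper bounds are attained by a nonlinear dynamic feedback acting through indicator functions of disjoint, generally disconnected sets of arbitrarily small total volume. The lower bounds hold for arbitrary actuators and inputs. For cubic growth in dimension three the optimal order is $R^{3/2}$, whereas a regular grid of small actuators needs at least order $R^6$.

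## 1. Introduction

A superlinear reaction term can drive the solution of a parabolic equation to infinity in finite time. To prevent this, a controller has to act wherever a singularity starts to form. We determine how many inputs this takes.

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded smooth or rectangular domain. Let $A=-\nu\Delta+\mathbf 1$, $\nu>0$, with homogeneous Dirichlet or Neumann conditions. Set $H=L^2(\Omega)$ and $V=\mathrm D(A^{1/2})$. We study
$$\dot y+Ay+A_{\rm rc}(t)y+\mathcal N(t,x,y)=\sum_{i=1}^Mu_i(t)\Psi_i,\qquad y(s)=y_0\in V,\tag{1.1}$$
with actuators $\Psi_i\in H$, initial time $s\ge0$, and $A_{\rm rc}y=a(t,x)y+b(t,x)\cdot\nabla y$.

Fix $C_{\rm rc}\ge0$, $C_{\mathcal N}>0$, and $p>1$, with $p<5$ if $d=3$. We call the equation *admissible* if $a$, $b$, $\mathcal N$ are measurable, $|a|+|b|\le C_{\rm rc}$, $\mathcal N(t,x,0)=0$, and
$$|\mathcal N(t,x,\xi)-\mathcal N(t,x,\xi')|\le C_{\mathcal N}\bigl(1+|\xi|^{p-1}+|\xi'|^{p-1}\bigr)|\xi-\xi'|.\tag{1.2}$$
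For suitable $C_{\mathcal N}$, this covers polynomials of degree at most $p$ with bounded coefficients and no constant term. Given $\mu>0$, the goal is the estimate
$$|y(t)|_V^2\le\mathfrak K\,\mathrm e^{-\mu(t-s)}|y_0|_V^2\qquad\text{for all }t\ge s\text{ and }|y_0|_V\le R.\tag{1.3}$$
The constant $\mathfrak K$ is the *transient bound*.

Rodrigues [18] proved that, in rectangular domains, an estimate of this form can be achieved for every $R$ by a sufficiently fine grid of indicator actuators. His actuators depend on the equation only through bounds on its terms. His result does not give the growth of their number with $R$, nor does it show that any growth is necessary. In [18, Sect. 4.7] he asks how small the transient bound can be made.

### 1.1. The main results

Put
$$\gamma=\frac2{p-1},\qquad \sigma=1+\gamma-\frac d2>0,\qquad \Theta=\frac d\sigma=\frac{2d(p-1)}{d+2-(d-2)p}.$$
If $d\le2$, or if $d=3$ and $p<4$, put
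$$\vartheta=\frac d{1+\gamma}=\frac{d(p-1)}{p+1},\qquad L(R)=1.$$
If $d=3$ and $4\le p<5$, put
$$\vartheta=\frac1{\sigma\left(\frac13+\frac p{2\gamma}\right)}=\frac{24(p-1)}{(5-p)(3p^2-3p+4)},\qquad L(R)=(\log R)^5.$$
The two formulas for $\vartheta$ agree at $p=4$, and $\vartheta<\Theta$ in all cases. Below, $C$, $c$, and $R_0$ are positive constants depending only on $\Omega$, $\nu$, the boundary condition, $p$, $C_{\rm rc}$, $C_{\mathcal N}$, and $\mu$.

**Theorem 1.1.** *Let $R\ge3$, $r\in(0,1)$, and $M\ge CR^\vartheta L(R)$. There are at most $M$ pairwise disjoint sets $\omega_i\subset\Omega$, each a finite union of open boxes, of total volume at most $r|\Omega|$, and a finite-dimensional Lipschitz dynamic state feedback for the actuators $1_{\omega_i}$, with the following property. For every admissible equation, every $s\ge0$, and every $|y_0|_V\le R$, the closed-loop system, started with zero controller state, has a unique global strong solution. It satisfies (1.3) with*
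$$\mathfrak K=C\bigl(1+R^\Theta/M\bigr).$$

**Theorem 1.2.** *There is one admissible equation, with $a=b=0$ and $\mathcal N=-\hat a(t,x)|y|^p$, for which the following holds whenever $R\ge R_0$, $M\ge1$, and $\Psi_1,\dots,\Psi_M\in H$.*

*(i) If $M\le cR^\vartheta$, there are $s\ge0$ and $y_0\in C_c^\infty(\Omega)$, with $|y_0|_V\le R$, such that no input gives a strong solution on $[s,s+1]$.*

*(ii) There are $s\ge0$ and $y_0\in C_c^\infty(\Omega)$, with $0<|y_0|_V\le R$, such that every strong solution on $[s,s+1]$, whatever the input, satisfies*
$$\max_{s\le t\le s+1}|y(t)|_V^2\ge c\,\frac{R^\Theta}M\,|y_0|_V^2.$$

In particular, semiglobal stabilization cannot be improved to global stabilization in this class.

Let $\mathfrak K_*(R,M)$ be the infimum of those $\mathfrak K$ for which some family of $M$ actuators allows (1.3) for every admissible equation and every $s$, by means of arbitrary inputs. Let $M_*(R)$ be the least $M$ with $\mathfrak K_*(R,M)<\infty$. The two theorems give the following.

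**Corollary 1.3.** *For $R\ge R_0$,*
$$cR^\vartheta\le M_*(R)\le CR^\vartheta L(R).$$
*If also $M\ge CR^\vartheta L(R)$, then*
$$c\bigl(1+R^\Theta/M\bigr)\le\mathfrak K_*(R,M)\le C\bigl(1+R^\Theta/M\bigr).$$

For integer powers in dimension three the orders are as follows.

| Growth | Actuators needed for stabilization | Actuators needed for $\mathfrak K$ independent of $R$ |
|---|---|---|
| $p=2$ | $R$ | $R^2$ |
| $p=3$ | $R^{3/2}$ | $R^6$ |
| $p=4$ | $R^{9/5}$, up to logarithms | $R^{18}$ |

The last column is already forced by the standard autonomous model.

**Theorem 1.4.** *Let $d=3$, $1<p<5$, $a=b=0$, $\mathcal N=-|y|^{p-1}y$, and $s=0$. For every $\mathfrak K\ge1$ there are $c_{\mathfrak K},R_{\mathfrak K}>0$ with the following property. Suppose that $R\ge R_{\mathfrak K}$ and that, with $M$ given actuators, every $|y_0|_V\le R$ admits an input and a strong solution with $|y(t)|_V^2\le\mathfrak K|y_0|_V^2$ on $[0,1]$. Then $M\ge c_{\mathfrak K}R^\Theta$.*

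### 1.2. Motivation and comparison with earlier work

A bump of width $h$ can blow up once its height is a large multiple of $h^{-\gamma}$. Its $V$-norm is then of order $h^{-\sigma}$. So the ball of radius $R$ contains dangerous bumps at about $R^\Theta$ disjoint places. A regular grid needs an actuator at each of them; see Remark 5.1.

A single state, however, contains only a few such bumps. A much smaller random family of actuators can remove any few of them, at the price of a low ripple spread over $\Omega$. The $V$-norm of this ripple is the transient. For $d=3$ and $p>4$, the forcing that the ripple produces through $\mathcal N$ becomes the limiting effect, which explains the second formula for $\vartheta$.

The closest work is [18], which builds on the linear theory in [11]. We use its high-frequency energy estimate, and its idea of imposing the dynamics generated by $A+\Lambda\mathbf 1$ on a finite-dimensional component. Kunisch, Rodrigues, and Walter [12] obtain monotone semiglobal decay in $H$, for sufficiently many actuators and nonlinearities that are well posed in $H$. Azouani and Titi [2] treat dissipative equations by feedback from finitely many determining parameters. The matching bounds above appear to be new.

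When the nonlinearity is known and has a special structure, a number of inputs independent of $R$ can suffice. Examples are approximate controllability on tori [16], boundary control of the one-dimensional cubic heat equation [13], and semiglobal stabilization of the Navier–Stokes system at rest [7]. Theorem 1.2 shows that such results cannot hold for the whole admissible class. Theorem 1.4 shows that, even for a pure power in dimension three, they cannot come with a transient bound independent of $R$.

The approximation result behind Theorem 1.1 is due to Kashin [10] and to Garnaev and Gluskin [6]. Dividing the available dimension among dyadic scales is customary in the theory of widths. Our controller compensates for the difference between the desired and the available force, as in anti-windup design [19]. The lower bounds use the test function method [9, 4], whose localized form is a known obstruction to control [5]. Here the test functions are constructed from the span of the actuators.

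### 1.3. Computational aspects and limitations

The feedback does not use $a$, $b$, or $\mathcal N$. It reads $O(M+R^\Theta)$ spectral coefficients of the state and solves $O(\log R)$ finite-dimensional strongly convex minimization problems. Unlike the feedback in [18], it is dynamic.

The actuators come from a probabilistic construction. We do not estimate the gain or the number of components of the sets $\omega_i$. The nonlinear convection terms allowed in [18] are not treated. Whether $L(R)$ can be removed for $d=3$ and $4\le p<5$ is left open.

### 1.4. Contents and notation

Section 2 collects preliminary facts. Section 3 constructs the actuators and the feedback, and Section 4 proves Theorem 1.1. Section 5 proves Theorems 1.2 and 1.4. The Appendix proves three finite-dimensional lemmas.

We write $|f|_V=|A^{1/2}f|_H$, $|f|_{\mathrm D(A)}=|Af|_H$, and $|f|_\infty=|f|_{L^\infty(\Omega)}$. The $L^2$ pairing is $(\cdot,\cdot)$, and $p'=p/(p-1)$. For an interval $I$, $E(I)$ is the closed span in $H$ of the eigenfunctions of $A$ whose eigenvalue $\alpha$ satisfies $\sqrt\alpha\in I$. We write $X\asymp Y$ if $cY\le X\le CY$.

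## 2. Preliminaries

### 2.1. Frequency decomposition

We use Weyl's bound $\dim E([0,\kappa])\le C\kappa^d$ and the classical smoothing estimates
$$\begin{aligned}|\mathrm e^{-tA}|_{\mathcal L(L^m,L^n)}&\le Ct^{-\frac d2(\frac1m-\frac1n)},&&1\le m\le n\le\infty,\\ |\mathrm e^{-tA}|_{\mathcal L(L^n,W^{1,n})}&\le Ct^{-1/2},&&2\le n\le\infty.\end{aligned}\tag{2.1}$$
See [14, 17]; in a rectangular domain they follow by reflection. The Gaussian bound for the heat kernel also gives
$$|\phi(A/\kappa^2)|_{\mathcal L(L^\infty)}\le C|\phi|_{C^4},\qquad\kappa\ge1,\tag{2.2}$$
for smooth $\phi$ on $[0,\infty)$ supported in $[0,64]$; see [8, (2.3), (2.9), and Rem. 2.3].

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For an integer $k\ge2$, set
$$k_j=2^jk,\qquad S_j=\chi(A^{1/2}/k_j),\qquad D_j=S_j-S_{j-1},\qquad E_j=E([k_j/4,4k_j]).$$
The operators $S_j$ and $D_j$ are uniformly bounded on $L^\infty$. For $j\ge1$ and $f\in E_j$,
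$$|\mathrm e^{-tA}f|_{L^n}\le C\mathrm e^{-ck_j^2t}|f|_{L^n}\quad(n=2,\infty),\qquad |f|_{W^{1,\infty}}\le Ck_j|f|_\infty.\tag{2.3}$$
Indeed, apply (2.2) to $\phi(\xi)=\phi_0(\xi)\mathrm e^{-\tau\xi}$, where $\phi_0=1$ on $[1/16,16]$ and $\phi_0$ is supported in $[1/64,64]$. The choice $\tau=k_j^2t$ gives the first estimate. The choice $\tau=-1$, combined with (2.1), gives the second.

For $j\ge0$ and $f\in L^\infty$ we also have
$$|\mathrm e^{-tA}(\mathbf 1-S_j)f|_\infty+t^{1/2}|\mathrm e^{-tA}(\mathbf 1-S_j)f|_{W^{1,\infty}}\le C\mathrm e^{-ck_j^2t}|f|_\infty.\tag{2.4}$$
For the first term this is immediate if $t\le k_j^{-2}$. For larger $t$, sum (2.3) over the blocks $D_if$ with $i>j$. For the second term, apply (2.1) to one factor $\mathrm e^{-tA/2}$.

### 2.2. Strong solutions

Inputs are locally square integrable. A strong solution on $[s,T]$ belongs to $L^2((s,T),\mathrm D(A))\cap H^1((s,T),H)$, and hence to $C([s,T],V)$.

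The Sobolev inequality gives $|f|_{L^{2p}}\le C|A^{d(p-1)/(4p)}f|_H$, and
$$\frac{d(p-1)}{2p}=1+\frac1p-\frac{\sigma(p-1)}p.$$
Interpolation therefore yields
$$|f|_{L^{2p}}^p\le C\kappa^{-\sigma(p-1)}|f|_V^{p-1}|f|_{\mathrm D(A)},\qquad f\in\mathrm D(A)\cap E([\kappa,\infty)).\tag{2.5}$$
Since $\sigma>0$, it also yields, for some $\epsilon>0$ and all $T\le1$,
$$|y|_{L^{2p}((0,T)\times\Omega)}\le CT^\epsilon\bigl(|y|_{L^\infty((0,T),V)}+|y|_{L^2((0,T),\mathrm D(A))}\bigr).$$
The usual contraction argument then gives a unique local strong solution, which continues as long as its $V$-norm is bounded. This remains true if $A_{\rm rc}$ and $\mathcal N$ are followed by a bounded operator on $H$, or if a finite-dimensional Lipschitz controller is attached.

### 2.3. Finite-dimensional lemmas

The first lemma is the Kashin–Garnaev–Gluskin theorem, with a simultaneous Euclidean bound.

**Lemma 2.1.** *For $1\le m\le n$ there is a subspace $X\subset\mathbb R^n$, with $\dim X\le m$, such that every $x\in\mathbb R^n$ admits $x'\in X$ with*
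$$|x-x'|_{\ell^2}\le C\sqrt{\frac nm}\,|x|_{\ell^2},\qquad|x-x'|_{\ell^\infty}\le C\sqrt{\frac{\log(\mathrm en/m)}m}\,|x|_{\ell^2}.$$

The second is a variant of a standard rank bound; compare [1].

**Lemma 2.2.** *If an $n\times n$ matrix $X$ satisfies $|X_{jj}|\ge1$ and $\sum_i\min\{1,X_{ji}^2\}\le D$ for every $j$, then $\operatorname{rank}X\ge n/(8D)$.*

**Lemma 2.3.** *Let $M\ge1$, let $X\subset\mathbb R^n$ be a subspace with $\dim X\le M$, and put $\delta=9M/n$. There are an index $j$ and a vector $v\in\mathbb R^n$ such that $|v|_{\ell^\infty}\le\delta$, $|v|_{\ell^2}^2\le\delta$, and $x_j=v\cdot x$ for all $x\in X$.*

## 3. The actuators and the feedback

### 3.1. Choice of the parameters

Choose $C_0$ such that $\dim E([0,2k])+5k^d\le C_0k^d$ for all $k\ge1$. Two further constants, $C_1\ge1$ and then $C_2$, are fixed in Section 4. The generic constants $C$ and $c$ do not depend on $C_2$. Assume
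$$R\ge3,\qquad M\ge C_2R^\vartheta L(R).\tag{3.1}$$
Let $k=\lfloor(M/(2C_0))^{1/d}\rfloor$, and let $J$ be the least positive integer with $k_{J-1}\ge C_1R^{1/\sigma}$. For large $C_2$,
$$k^d\asymp M,\qquad2^J\le\max\{2,\,4C_1R^{1/\sigma}/k\},\qquad J\le C\log R,\qquad J\le k.\tag{3.2}$$
By increasing $C_2$ we may assume that $k$ exceeds any given constant. Finally, set
$$\lambda_j=\min\{j,J+1-j\},\qquad m_j=\lceil k^d/\lambda_j^2\rceil,\qquad1\le j\le J.$$
Then $\sum_jm_j\le5k^d$.

### 3.2. Nonlinear projections

On $E_j$ we use the norm $|v|_{(j)}=|v|_H+j^{-1/2}|v|_\infty$.

**Lemma 3.1.** *For $1\le j\le J$ there are a subspace $U_j\subset E_j$, with $\dim U_j\le m_j$, and a Lipschitz map $\Pi_j\colon E_j\to U_j$, with $\Pi_j(0)=0$, such that*
$$|D_jf-\Pi_j(D_jf)|_{(j)}\le C\bigl(\lambda_j2^{jd/2}k_j^{-1}|f_1|_V+|f_2|_\infty\bigr)\tag{3.3}$$
*whenever $f=f_1+f_2$ with $f_1\in V$ and $f_2\in L^\infty$.*

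*Proof.* Take a grid of mesh $\delta=\epsilon_0/k_j$, where $\epsilon_0$ is a small constant. Let $\mathcal C_1,\dots,\mathcal C_n$ be its cubes that meet $\Omega$. Then $m_j\le n\le Ck_j^d$, so
$$n/m_j\le C\lambda_j^22^{jd},\qquad\log(\mathrm en/m_j)\le Cj.$$
Define $\mathcal Tx=\sum_ix_i1_{\mathcal C_i\cap\Omega}$. Fix an extension operator from $\Omega$ to $\mathbb R^d$ that is bounded on $L^2$ and on $H^1$. For $v\in E_j$, let $\mathcal Mv\in\mathbb R^n$ list the averages of the extension of $v$ over the cubes. Then $\delta^{d/2}|\mathcal Mv|_{\ell^2}\le C|v|_H$. For small $\epsilon_0$, the Poincaré inequality gives
$$|v-\mathcal T\mathcal Mv|_H\le C\delta|v|_V\le\tfrac12|v|_H.$$
Hence $P_{E_j}\mathcal T\mathcal M$ has an inverse of norm at most $2$ on $E_j$, where $P_{E_j}$ is the orthogonal projection. In particular, there is $x\in\mathbb R^n$ with
$$P_{E_j}\mathcal Tx=D_jf_1,\qquad\delta^{d/2}|x|_{\ell^2}\le Ck_j^{-1}|f_1|_V.$$

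Let $\widetilde D_j=S_{j+1}-S_{j-2}$. Since $\widetilde D_j=\widetilde D_jP_{E_j}$ and $\widetilde D_jD_j=D_j$, we have $D_jf_1=\widetilde D_j\mathcal Tx$. Take $X$ and $x'$ from Lemma 2.1 with $m=m_j$, and define $U_j=\widetilde D_j\mathcal TX$. Then
$$|D_jf_1-\widetilde D_j\mathcal Tx'|_{(j)}\le\delta^{d/2}|x-x'|_{\ell^2}+Cj^{-1/2}|x-x'|_{\ell^\infty}\le C\lambda_j2^{jd/2}k_j^{-1}|f_1|_V.$$
Also $|D_jf_2|_{(j)}\le C|f_2|_\infty$. Thus the distance from $D_jf$ to $U_j$ is bounded by the right side of (3.3).

Choose an even integer $n_j$ such that $\frac12|v|_\infty\le|v|_{L^{n_j}}\le2|v|_\infty$ on the finite-dimensional space $E_j$. Put $\mathcal Q(v)=|v|_H^2+j^{-1}|v|_{L^{n_j}}^2$, and let $\Pi_j(v)$ minimize $\mathcal Q(v-\psi)$ over $\psi\in U_j$. Since $\mathcal Q(v)\asymp|v|_{(j)}^2$, we obtain (3.3).

The gradient of $\mathcal Q$ is smooth away from zero and homogeneous of degree one, so it is Lipschitz. For the residuals $e=v-\Pi_j(v)$ and $e'=v'-\Pi_j(v')$, strong convexity and the optimality conditions give
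$$2|e-e'|_H^2\le\bigl(\nabla\mathcal Q(e)-\nabla\mathcal Q(e'),\,v-v'\bigr).$$
Therefore $\Pi_j$ is Lipschitz. ∎

Define
$$S=S_{J-1},\qquad U=E([0,2k])+U_1+\dots+U_J,\qquad\Pi(f)=S_0f+\sum_{j=1}^J\Pi_j(D_jf).$$
Then $2\dim U\le M$. The range of $S$ lies in $E([0,k_J])$, and on that space
$$f-\Pi(f)=\sum_{j=1}^J\bigl(D_jf-\Pi_j(D_jf)\bigr).\tag{3.4}$$

### 3.3. Passage to indicator functions

We equip $U$ with the norm of $H$, and assume $ck^2\ge2\mu$ for the constant $c$ in (2.3) and (2.4).

**Lemma 3.2.** *For every $\varepsilon>0$ there are at most $M$ sets $\omega_i$ as in Theorem 1.1 and a linear map $\mathcal B\colon U\to\operatorname{span}\{1_{\omega_i}\}$ such that*
$$|S(\mathcal B-\mathbf 1)|_{\mathcal L(U,L^\infty)}+\int_0^\infty\mathrm e^{\mu t}\,|\mathrm e^{-tA}(\mathbf 1-S)(\mathcal B-\mathbf 1)|_{\mathcal L(U,W^{1,\infty})}\,\mathrm dt\le\varepsilon.\tag{3.5}$$

*Proof.* Let $f_1,\dots,f_m$ be a basis of $U$, and let $\mathfrak m=r^{-1}\sum_i|f_i|_\infty$. In each cube $\mathcal C\subset\Omega$ of a grid of mesh $\delta$, place disjoint open slabs with volumes $\mathfrak m^{-1}\int_{\mathcal C}f_i^\pm$, where $f_i^\pm$ are the positive and negative parts. Together they fill at most the fraction $r$ of $\mathcal C$. Let $\omega_i^\pm$ be the union of the corresponding slabs, and set $\mathcal Bf_i=\mathfrak m(1_{\omega_i^+}-1_{\omega_i^-})$.

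The functions $(\mathcal B-\mathbf 1)f_i$ are uniformly bounded and have zero mean on each such cube. So they tend weakly to zero in $H$ as $\delta\to0$. The operators $S$ and $\mathrm e^{-tA}$, $t>0$, are compact from $H$ to $W^{1,\infty}$. Hence the left side of (3.5) tends to zero, by (2.4) and dominated convergence. ∎

### 3.4. The closed-loop system

Let $\Lambda\ge k_J^2$, and take $\mathcal B$ from Lemma 3.2 with $\varepsilon=\Lambda^{-2}$. The controller has a state $\eta\in E([0,k_J])$. The closed-loop system is
$$\begin{aligned}
\dot y+Ay+A_{\rm rc}y+\mathcal N(t,x,y)&=\mathcal BF,&y(s)&=y_0,\\
\dot\eta+A\eta&=\Lambda q+SF,&\eta(s)&=0,
\end{aligned}\tag{3.6}$$
where
$$q=Sy-\eta,\qquad F=-\Lambda\Pi(q).$$

## 4. Stability of the closed-loop system

Theorem 1.1 follows from the next result.

**Theorem 4.1.** *The constants $C_1$ and $C_2$ can be chosen so that the following holds under (3.1). If $\Lambda$ is large enough, independently of the admissible equation, then the solution of (3.6) with $|y_0|_V\le R$ is global and satisfies (1.3) with $\mathfrak K=C(1+R^\Theta/M)$.*

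We may take $s=0$ and $y_0\neq0$. Fix $T$ smaller than the maximal existence time. No constant in the estimates below depends on $T$.

### 4.1. Decomposition of the solution

Put $g=-A_{\rm rc}y-\mathcal N(t,x,y)+(\mathcal B-\mathbf 1)F$, so that $\dot y+Ay=g+F$. Then $y=q+w+Q$, where
$$\begin{aligned}
\dot q+Aq+\Lambda q&=Sg,&q(0)&=Sy_0,\\
\dot w+Aw&=\Lambda(q-\Pi(q)),&w(0)&=0,\\
\dot Q+AQ&=(\mathbf 1-S)g,&Q(0)&=(\mathbf 1-S)y_0.
\end{aligned}\tag{4.1}$$
The first equation follows from (3.6), and the other two define $w$ and $Q$.

The function $w$ is the ripple of Section 1.2. It is too large in $V$ for (2.5) to be useful. We therefore split the state into a part controlled in $V$ and a part controlled in $L^\infty$.

### 4.2. The part controlled in $V$

Let $\mathcal N_1(t,x,\xi)$ be the truncation of the number $\mathcal N(t,x,y(t,x))$ at the levels $\pm2^pC_{\mathcal N}(|\xi|+|\xi|^p)$. It vanishes at $\xi=0$ and satisfies (1.2) with a larger constant. Define $Q_1$ and $g_1$ by
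$$\dot Q_1+AQ_1=(\mathbf 1-S)g_1,\qquad Q_1(0)=(\mathbf 1-S)y_0,\qquad g_1=-A_{\rm rc}Q_1-\mathcal N_1(t,x,Q_1).$$
With $\kappa=k_{J-1}$, we have $Q_1\in E([\kappa,\infty))$. As long as $|Q_1|_V\le2R$, estimate (2.5) gives
$$|g_1|_H\le C\bigl(\kappa^{-1}+(R\kappa^{-\sigma})^{p-1}\bigr)|Q_1|_{\mathrm D(A)}\le\tfrac12|Q_1|_{\mathrm D(A)},$$
provided $C_1$ is large. This fixes $C_1$.

Testing with $2AQ_1$ gives $\frac{\mathrm d}{\mathrm dt}|Q_1|_V^2+|Q_1|_{\mathrm D(A)}^2\le0$. Thus $Q_1$ exists on $[0,T]$, and
$$\mathrm e^{\kappa^2t/2}|Q_1(t)|_V^2+\frac12\int_0^t\mathrm e^{\kappa^2\tau/2}|Q_1|_{\mathrm D(A)}^2\,\mathrm d\tau\le|y_0|_V^2.\tag{4.2}$$
Assume $k^2\ge8\mu$. Since $|Sg_1|_V\le2\kappa|g_1|_H$, the Cauchy–Schwarz inequality yields
$$\int_0^T\mathrm e^{\mu t}|Sg_1|_V\,\mathrm dt\le C|y_0|_V.\tag{4.3}$$

Now set $z=y-Q_1$, $g_3=(\mathcal B-\mathbf 1)F$, and $g_2=g-g_1-g_3$. We have
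$$|\mathcal N(t,x,y)|\le2^pC_{\mathcal N}\bigl(|Q_1|+|Q_1|^p+|z|+|z|^p\bigr).$$
So the choice of $\mathcal N_1$ gives the pointwise bound
$$|g_2|\le C\bigl(|z|^p+|z|+|\nabla z|\bigr).\tag{4.4}$$
Moreover,
$$z=q+w+Q_2+Q_3,\qquad Q_i(t)=\int_0^t\mathrm e^{-(t-\tau)A}(\mathbf 1-S)g_i(\tau)\,\mathrm d\tau,\quad i=2,3.$$

We check that $g_2$ is bounded on $(0,T)\times\Omega$. The functions $q$, $w$, $Q_3$ are bounded in $W^{1,\infty}$ on $[0,T]$, and $z$ is bounded in $V$. Hence $g_2\in L^\infty((0,T),L^n)$ with $1/n=\xi_0$, where $\xi_0=\max\{1/2,p/6\}$ if $d=3$, and $\xi_0=1/2$ otherwise.

Suppose this inclusion holds with $1/n=\xi\le\xi_0$. Applying (2.1) to $Q_2$ and using (4.4), we obtain it for every $n\le\infty$ with $1/n>\max\{p(\xi-2/d),\,\xi-1/d\}$. Since $(p-1)\xi_0<2p/d$, each repetition lowers $\xi$ by a fixed amount. Finitely many repetitions give $n=\infty$.

### 4.3. The part controlled in $L^\infty$

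Let $\mathfrak r=1$ if $d\ge2$, and $\mathfrak r=4/3$ if $d=1$. Put $\beta=2/\mathfrak r-1=\min\{1,d/2\}$. We use the weighted norms
$$\|f\|_{\rho,X}=k^{2/\rho}\,|\mathrm e^{\mu t}f|_{L^\rho((0,T),X)}.$$
For $\kappa\ge k$ and $1\le\rho_1\le\rho_2\le\infty$, Young's convolution inequality gives
$$\Bigl\|\int_0^t\mathrm e^{-c\kappa^2(t-\tau)}\psi(\tau)\,\mathrm d\tau\Bigr\|_{\rho_2,\mathbb R}\le Ck^{-2}\Bigl(\frac k\kappa\Bigr)^{2(1-\frac1{\rho_1}+\frac1{\rho_2})}\|\psi\|_{\rho_1,\mathbb R}.\tag{4.5}$$
Define
$$\Sigma=1+\sum_{j=1}^Jj^{3/2}2^{j(\frac d2-1-\frac2{p\mathfrak r})},\qquad Y=\frac\Sigma k|y_0|_V,\qquad G=k^{-2}\|g_2\|_{\mathfrak r,L^\infty},\qquad Z=Y+G.$$

**Lemma 4.2.** *For large $\Lambda$,*
$$\|z\|_{p\mathfrak r,L^\infty}+2^{-J\beta/p}\|z\|_{2p,L^\infty}+k^{-1}\|z\|_{\mathfrak r,W^{1,\infty}}\le CZ,\tag{4.6}$$
$$\|q\|_{\infty,V}+\|w\|_{\infty,V}+\|Q_3\|_{\infty,V}\le C\bigl(2^{Jd/2}|y_0|_V+2^{J\beta}kZ\bigr).\tag{4.7}$$

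*Proof. The terms $q$ and $Q_3$.* Write $q=q_1+q_2$, where both parts solve equations with the operator $A+\Lambda\mathbf 1$. The part $q_1$ has datum $Sy_0$ and source $Sg_1$. The part $q_2$ has zero datum and source $S(g_2+g_3)$.

Put $G'=G+\varepsilon k^{-2}\|F\|_{\mathfrak r,H}$. From (4.3), (3.5), and (4.5) with $\kappa^2=\Lambda\ge k_J^2$, we get
$$\begin{aligned}\Lambda k^{-2}\|q_1\|_{1,V}+\|q_1\|_{\infty,V}&\le C|y_0|_V,\\
\Lambda k^{-2}\|q_2\|_{\mathfrak r,L^\infty}+2^{J(1-\beta)}\|q_2\|_{\infty,L^\infty}&\le CG'.\end{aligned}\tag{4.8}$$
Let $C_*$ denote constants that may also depend on $k$, $J$, and $\Pi$, but not on $\Lambda$. All norms on $E([0,k_J])$ are equivalent. Interpolating in (4.8), and using (3.5) with $\varepsilon=\Lambda^{-2}$, we find for $\mathfrak r\le\rho\le\infty$ that
$$\|q\|_{\rho,W^{1,\infty}}\le C_*\Lambda^{-1/\rho}(Y+G'),\qquad\|Q_3\|_{\rho,W^{1,\infty}}\le\varepsilon\|F\|_{\rho,H}\le C_*\Lambda^{-1}(Y+G').$$
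For large $\Lambda$ this gives $G'\le G+\frac12(Y+G')$, so $Y+G'\le2Z$.

After increasing $\Lambda$ once more, the norms of $q$ with $\mathfrak r\le\rho\le2p$, and all the above norms of $Q_3$, are at most $Z$. The bound for $q$ in (4.7) follows from (4.8) and $|q_2|_V\le Ck_J|q_2|_\infty$.

*The term $w$.* By (3.4), $w=\sum_{j=1}^Jw_j$ with $w_j\in E_j$. Estimates (2.3) and (3.3) give
$$|w_j(t)|_{(j)}\le C\Lambda\int_0^t\mathrm e^{-ck_j^2(t-\tau)}\bigl(\lambda_j2^{jd/2}k_j^{-1}|q_1|_V+|q_2|_\infty\bigr)\,\mathrm d\tau.$$
Apply (4.5) with $\rho_1=1$ to the first summand and with $\rho_1=\mathfrak r$ to the second. By (4.8), for $\rho\ge\mathfrak r$,
$$\|w_j\|_{\rho,H}+j^{-1/2}\|w_j\|_{\rho,L^\infty}\le C4^{-j/\rho}\Bigl(\lambda_j2^{j(\frac d2-1)}k^{-1}|y_0|_V+2^{-j(1-\beta)}Z\Bigr).\tag{4.9}$$
We sum (4.9) over $j$ for four values of $\rho$.

- For $\rho=p\mathfrak r$, the inequality $\lambda_j\le j$ and the definition of $\Sigma$ give $\|w\|_{p\mathfrak r,L^\infty}\le CZ$.
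- For $\rho=2p$, the identity $4^{-j/(2p)}=2^{j\beta/p}4^{-j/(p\mathfrak r)}$ gives $\|w\|_{2p,L^\infty}\le C2^{J\beta/p}Z$.
- For $\rho=\mathfrak r$, we use (2.3) and $|y_0|_V\le kY$ to get
$$\|w\|_{\mathfrak r,W^{1,\infty}}\le C\sum_j\Bigl(j^{3/2}2^{j(\frac d2-1-\beta)}|y_0|_V+j^{1/2}2^{-j}kZ\Bigr)\le CkZ.$$
- For $\rho=\infty$, we use $|w_j|_V\le4k_j|w_j|_H$ and $\lambda_j\le J+1-j$ to get
$$\|w\|_{\infty,V}\le C\sum_j\bigl(\lambda_j2^{jd/2}|y_0|_V+2^{j\beta}kZ\bigr)\le C\bigl(2^{Jd/2}|y_0|_V+2^{J\beta}kZ\bigr).$$

*The term $Q_2$.* By (2.4) and Young's inequality, $\|Q_2\|_{\rho,L^\infty}\le CG$ for $\rho\ge\mathfrak r$, and $\|Q_2\|_{\mathfrak r,W^{1,\infty}}\le CkG$. Adding the contributions proves the lemma. ∎

### 4.4. Proof of Theorem 4.1

By (4.4) and (4.6),
$$G\le C\bigl((k^{-\gamma}Z)^{p-1}+k^{-1}\bigr)Z.\tag{4.10}$$
We claim that $k^{-\gamma}Y\le\Sigma Rk^{-1-\gamma}$ is as small as we wish when $C_2$ is large.

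If $d\le2$, or if $d=3$ and $p<4$, then $\Sigma\le C$. Hence
$$\Sigma Rk^{-1-\gamma}\le C(R^\vartheta/M)^{1/\vartheta},$$
and the claim follows from (3.1).

Let $d=3$ and $p\ge4$. If $J=1$, then $\Sigma\le C$ and $R\le k^\sigma$, so $\Sigma Rk^{-1-\gamma}\le Ck^{-3/2}$. If $J\ge2$, then (3.2) gives
$$\Sigma\le C(\log R)^{5/2}(R^{1/\sigma}/k)^{\frac12-\frac2p}.$$
Since $\sigma=\gamma-\frac12$ and $\gamma-\frac2p=\frac\gamma p$, we obtain
$$\Sigma Rk^{-1-\gamma}\le C(\log R)^{5/2}R^{\frac\gamma{p\sigma}}k^{-\frac32-\frac\gamma p}\le C(\log R)^{5/2}\Bigl(\frac{R^\vartheta}M\Bigr)^{\frac12+\frac\gamma{3p}}\le CC_2^{-1/2}.$$
This proves the claim.

We can therefore choose $C_2$ so that, by (4.10), $G\le Y$ implies $G\le Y/2$. The quantity $G$ is continuous in $T$ and vanishes at $T=0$. Consequently, for every $T$,
$$Z\le2Y,\qquad Z^{p-1}\le k^2.$$

Put $K=2^{Jd/2}|y_0|_V$. In all cases $2^{J\beta}\Sigma\le C2^{Jd/2}$, so $2^{J\beta}kZ\le CK$. Lemma 4.2 now gives
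$$|q(t)|_V+|w(t)|_V+|Q_3(t)|_V\le C\mathrm e^{-\mu t}K\tag{4.11}$$
and
$$\int_0^T\mathrm e^{\mu t}|z|_\infty^{2p}\,\mathrm dt\le Ck^{-2}2^{2J\beta}Z^{2p}\le C(2^{J\beta}kZ)^2\le CK^2.$$
It remains to bound $Q_2$ in $V$. By (4.4) and (4.11),
$$\frac{\mathrm d}{\mathrm dt}|Q_2|_V^2+|Q_2|_{\mathrm D(A)}^2\le|g_2|_H^2\le C\bigl(|z|_\infty^{2p}+|Q_2|_V^2+\mathrm e^{-2\mu t}K^2\bigr).$$
Here $|Q_2|_{\mathrm D(A)}^2\ge k^2|Q_2|_V^2$, and we may assume $k^2\ge C+\mu$. Integration gives $\mathrm e^{\mu t}|Q_2(t)|_V^2\le CK^2$.

Combining this with (4.2), (4.11), and (3.2), we conclude that
$$|y(t)|_V^2\le C2^{Jd}\mathrm e^{-\mu t}|y_0|_V^2\le C\bigl(1+R^\Theta/M\bigr)\mathrm e^{-\mu t}|y_0|_V^2.$$
The controller state $\eta=Sy-q$ obeys the same bound, so the solution is global. ∎

**Remark 4.3.** By (4.11), the input $\mathcal BF$ is bounded and decays exponentially. In particular it has finite energy.

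## 5. Lower bounds

In this section $U$ is the span of $M$ arbitrary actuators, and $F(t)\in U$ is the applied force.

### 5.1. The equation and the test functions

Fix a cube in $\Omega$ of side at most $1$. The cubes obtained from it by repeated bisection are called dyadic. Let $c_0=C_{\mathcal N}/p$. A *pattern* is a finite linear combination of indicator functions of dyadic cubes, with values in $\{-c_0,0,c_0\}$.

Enumerate the patterns as $\hat a_0,\hat a_1,\dots$, and put $\hat a(t,\cdot)=\hat a_s$ for $s\le t<s+1$. The equation in Theorem 1.2 is
$$\dot y+Ay=\hat a|y|^p+F.\tag{5.1}$$
Choosing the initial time amounts to choosing the pattern. So we work on $[0,1]$, with a pattern of our choice.

Write $\mathcal De=\partial_te-Ae$. For a strong solution on $[0,1]$ and $e\in C_c^\infty([0,1)\times\Omega)$,
$$(y_0,e(0))+\int_0^1(F,e)\,\mathrm dt=-\iint\bigl(y\,\mathcal De+\hat a|y|^pe\bigr)\,\mathrm dx\,\mathrm dt.\tag{5.2}$$
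If $\hat ae=c_0|e|$, Young's inequality gives
$$(y_0,e(0))+\int_0^1(F,e)\,\mathrm dt\le C\,\mathcal I(e),\qquad\mathcal I(e)=\iint|\mathcal De|^{p'}|e|^{1-p'}\,\mathrm dx\,\mathrm dt.\tag{5.3}$$
The integrand is taken to be zero where $e=\mathcal De=0$.

Take $\varphi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[\frac14,\frac34]^d$, and $\zeta\in C_c^\infty([0,1))$ equal to $1$ on $[0,\frac12]$. Choose both as powers of smooth functions with values in $[0,1]$, with an integer exponent at least $2p'$.

For a cube $\mathcal C$ of side $\ell\le1$, let $\varphi_{\mathcal C}$ be the rescaled copy of $\varphi$, and put $e_{\mathcal C}=\zeta(t/\ell^2)\varphi_{\mathcal C}$. Then $|\mathcal De_{\mathcal C}|\le C\ell^{-2}e_{\mathcal C}^{1/p}$. Since $2p'-2=\gamma$,
$$\iint|\mathcal De_{\mathcal C}|^{p'}\le\mathcal I(e_{\mathcal C})\le C\ell^{d-\gamma},\qquad|\varphi_{\mathcal C}|_H^2\asymp\ell^d,\qquad|\ell^{-\gamma}\varphi_{\mathcal C}|_V\le C\ell^{-\sigma}.\tag{5.4}$$
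Below, $\Gamma$ is a sufficiently large constant.

**Remark 5.1.** Suppose that all actuators vanish on a cube $\mathcal C\subset\Omega$ of side $\ell\le1$, and take $\hat a\equiv c_0$. By (5.3) and (5.4), no input prevents blow-up from $\Gamma\ell^{-\gamma}\varphi_{\mathcal C}$. The grid in [18, Sect. 2.2], with a fixed volume fraction less than one, leaves such a cube with $\ell\asymp M^{-1/d}$. That grid therefore needs $M\ge cR^\Theta$, with $c$ depending also on the volume fraction, whatever feedback is used.

### 5.2. Proof of Theorem 1.2(i)

It suffices to find a pattern and a datum with $|y_0|_V\le CM^{1/\vartheta}$ that contradict (5.3).

Take $2M$ disjoint dyadic cubes of side $\ell\asymp M^{-1/d}$. Let $(c_{\mathcal C})$ be an extreme point of the polytope
$$\Bigl\{(c_{\mathcal C})\in[-1,1]^{2M}:\ \sum_{\mathcal C}c_{\mathcal C}\varphi_{\mathcal C}\perp U\Bigr\}.$$
There are at most $M$ equality constraints, so at least $M$ coordinates equal $\pm1$. Set
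$$\hat a=c_0\sum_{\mathcal C}\operatorname{sign}(c_{\mathcal C})1_{\mathcal C},\qquad e^0=\sum_{\mathcal C}c_{\mathcal C}e_{\mathcal C}.$$
Then $e^0(t)\perp U$ for all $t$, $\hat ae^0=c_0|e^0|$, and $\mathcal I(e^0)\le CM\ell^{d-\gamma}$.

*The first exponent.* Take $y_0=\Gamma\ell^{-\gamma}e^0(0)$. Then $(y_0,e^0(0))\ge c\Gamma M\ell^{d-\gamma}$, which contradicts (5.3). Moreover,
$$|y_0|_V\le C\ell^{-1-\gamma}\le CM^{(1+\gamma)/d}.$$
This proves (i) unless $d=3$ and $p>4$.

*The second exponent.* Let $d=3$ and $p\ge4$. Choose a dyadic side length
$$h\le\tfrac14\,\ell M^{-p/(2\gamma)}.\tag{5.5}$$
Select $M$ of the cubes with $|c_{\mathcal C}|=1$. Divide their central parts, corresponding to $[\frac14,\frac34]^d$, into $n=M(\ell/(2h))^d$ cubes of side $h$. Denote the associated functions by $\varphi_i$ and $e_i$. On the support of each $e_i$, the function $e^0$ is constant and equal to $\pm1$.

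Apply Lemma 2.3 to $X=\{((\Psi,\varphi_i))_{i\le n}:\Psi\in U\}$. It gives $j$ and $v$ with
$$\varphi_j-\sum_iv_i\varphi_i\perp U,\qquad|v|_{\ell^\infty}\le9M/n,\qquad|v|_{\ell^2}^2\le9M/n.$$
Let $\varsigma\in\{-1,1\}$ be the value of $e^0$ on the support of $e_j$, and define
$$e=\mathfrak b\,e^0+\varsigma\Bigl(e_j-\sum_iv_ie_i\Bigr),\qquad\mathfrak b=18M^{p/2}/n.$$
Again $e(t)\perp U$. Since $|v_i|\le\mathfrak b/2$, the function $e$ has the sign of $e^0$, and $|e|\ge\frac{\mathfrak b}2|e^0|+e_j$. Therefore (5.4) gives
$$\mathcal I(e)\le C\Bigl(\mathfrak bM\ell^{d-\gamma}+h^{d-\gamma}+h^{d-\gamma}\,\mathfrak b^{1-p'}\sum_i|v_i|^{p'}\Bigr).$$
By (5.5),
$$\mathfrak bM\ell^{d-\gamma}=18M^{p/2}(2h)^d\ell^{-\gamma}\le Ch^{d-\gamma}.$$
Since $p'\le2$ and $p(p'-1)=p'$, Hölder's inequality gives
$$\sum_i|v_i|^{p'}\le n^{1-p'/2}(9M/n)^{p'/2}\le C\,\mathfrak b^{p'-1}.$$
Thus $\mathcal I(e)\le Ch^{d-\gamma}$.

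Take $y_0=\varsigma\Gamma h^{-\gamma}\varphi_j$. Then $(y_0,e(0))\ge c\Gamma h^{d-\gamma}$, which contradicts (5.3). For the largest $h$ allowed by (5.5),
$$|y_0|_V\le Ch^{-\sigma}\le CM^{\sigma(\frac13+\frac p{2\gamma})}=CM^{1/\vartheta}.\qquad∎$$

**Remark 5.2.** The second construction also works for $d=3$ and $p\ge5$, where $\sigma\le0$, and $h$ may be arbitrarily small. For $p=5$, there is thus a fixed ball of $V$ on which no finite family of actuators prevents blow-up in (5.1) for all initial times. For $p>5$, this is true of every ball centered at zero. The restriction $p<5$, which also appears in [18, Sect. 5.2], is therefore necessary for the class (1.2).

### 5.3. Proof of Theorem 1.2(ii)

Group the dyadic cubes of side $h$ into $n\asymp h^{-d}$ adjacent pairs $\mathcal C_i^\pm$. Each pair forms a box $\mathcal O_i$. Put
$$\psi_i=\varphi_{\mathcal C_i^+}-\varphi_{\mathcal C_i^-},\qquad e_i=\zeta(t/h^2)\psi_i.$$
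For each $j$, consider the pattern $c_0(1_{\mathcal C_j^+}-1_{\mathcal C_j^-})$ and the datum $y_0^j=\Gamma h^{-\gamma}\psi_j$. Choose $h\asymp R^{-1/\sigma}$ so that $|y_0^j|_V\le R$.

Suppose that, for every $j$, some force $F^j$ gives a solution with $|y^j(t)|_V^2\le\mathfrak K|y_0^j|_V^2$ on $[0,1]$. Then $\mathfrak K\ge1$. Define
$$W_j=\int_0^1\zeta(t/h^2)F^j(t)\,\mathrm dt\in U,\qquad X_{ji}=h^{\gamma-d}(W_j,\psi_i).$$
The matrix $X$ has rank at most $M$. By (5.3) and (5.4), $X_{jj}\le C-c\Gamma\le-1$.

For $i\neq j$, both the pattern and the datum vanish on $\mathcal O_i$. The function $\mathcal De_i(t)$ has zero mean on $\mathcal O_i$ and is bounded by $Ch^{-2}$. So (5.2) and the Poincaré inequality give
$$|(W_j,\psi_i)|\le Ch^{\frac d2-1}\int_0^{h^2}|\nabla y^j|_{L^2(\mathcal O_i)}\,\mathrm dt.$$
The boxes are disjoint, so
$$\Bigl(\sum_{i\neq j}X_{ji}^2\Bigr)^{1/2}\le Ch^{\gamma-d}\,h^{\frac d2+1}\,\mathfrak K^{1/2}h^{-\sigma}=C\,\mathfrak K^{1/2}.$$
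Lemma 2.2 now gives $M\ge cn/\mathfrak K$, that is, $\mathfrak K\ge cR^\Theta/M$. This proves (ii). ∎

### 5.4. Proof of Theorem 1.4

Here the constants may also depend on $\mathfrak K$. Suppose that the statement fails. Then there is a sequence of radii $R\to\infty$, with actuator families as in the theorem, such that $MR^{-\Theta}\to0$.

Write $f(\xi)=|\xi|^{p-1}\xi$. Fix $0\le\phi\in C_c^\infty(\mathbb R^3)$ so large that the solution of
$$\partial_tv=\nu\Delta v+f(v)\quad\text{in }\mathbb R^3,\qquad v(0)=\phi,\tag{5.6}$$
blows up before time $1$; see [9, 17].

Let $x_1,\dots,x_n$ be the points of $h\mathbb Z^3$ in a fixed ball whose closure lies in $\Omega$. Choose $h\asymp R^{-1/\sigma}$ so that the data $h^{-\gamma}\phi((\cdot-x_j)/h)$ have $V$-norm at most $R$. Then $M/n\to0$. Let $y^j$ be the corresponding controlled solutions, and set
$$v^j(t,x)=h^\gamma y^j(h^2t,x_j+hx),\qquad0\le t\le1.$$
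On the rescaled domains, $|v^j(t)|_{L^6}+|\nabla v^j(t)|_{L^2}\le C$.

For $\psi\in C_c^\infty(\mathbb R^3)$ and small $h$, define
$$\mathcal R^j(t,\psi)=(v^j(t)-\phi,\psi)-\int_0^t\Bigl((v^j,\nu\Delta\psi-h^2\psi)+(f(v^j),\psi)\Bigr)\,\mathrm d\tau.$$
By the equation,
$$\mathcal R^j(t,\psi)=\bigl(W^j(t),\psi((\cdot-x_j)/h)\bigr),\qquad W^j(t)=h^{\gamma-3}\int_0^{h^2t}F^j\,\mathrm d\tau\in U.$$

*The force is negligible near most points.* Fix $\psi$ with zero mean. Let $t_j$ maximize $|\mathcal R^j(\cdot,\psi)|$ on $[0,1]$, and put
$$X_{ji}=\bigl(W^j(t_j),\psi((\cdot-x_i)/h)\bigr).$$
This matrix has rank at most $M$. Its $j$th row consists of the values of $\mathcal R^j(t_j,\cdot)$ at distinct integer translates of $\psi$.

Let $B$ be a ball of fixed radius containing the support of such a translate, and let $\bar v$ be the mean of $v^j(t)$ on $B$. The Poincaré–Sobolev and Hölder inequalities, together with the $L^6$ bound, give
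$$|v^j-\bar v|_{L^6(B)}+|f(v^j)-f(\bar v)|_{L^1(B)}\le C_\psi|\nabla v^j|_{L^2(B)}.$$
The translates of $\psi$ and of $\Delta\psi$ annihilate constants, and the balls have bounded overlap. Hence $\sum_iX_{ji}^2\le C_\psi$. For $\epsilon>0$, apply Lemma 2.2 to $X/\epsilon$, restricted to the indices with $|X_{jj}|\ge\epsilon$. There are at most $8C_\psi M/\epsilon^2=o(n)$ such indices.

By a diagonal argument, we can choose $j=j(R)$ so that
$$\sup_{0\le t\le1}|\mathcal R^j(t,\psi)|\to0\tag{5.7}$$
for all $\psi$ in any prescribed countable set of test functions with zero mean. For $\psi$ supported in a fixed ball, $|\mathcal R^j(t,\psi)|$ is bounded by a constant times $|\psi|_{C^2}$. Taking the countable set dense, we obtain (5.7) for every test function with zero mean.

*Passage to the limit.* Extend $v^j$ by zero. By (5.7), the functions $t\mapsto(v^j(t),\psi)$ are uniformly Lipschitz, up to an error that tends uniformly to zero. Test functions with zero mean are dense in $L^{6/5}(\mathbb R^3)$. So, along a subsequence, $v^j(t)\rightharpoonup v(t)$ in $L^6$ for every $t$. By Rellich's theorem the convergence is strong in $L^p_{\rm loc}$.

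By dominated convergence, $v\in L^\infty((0,1),L^6)$ satisfies the weak form of (5.6) for test functions with zero mean. It then does so for all test functions. To see this, subtract $N^{-3}\psi(\cdot/N)$ from $\psi$ and let $N\to\infty$; the subtracted term tends to zero in $W^{2,m}$ for every $m>1$. Thus $v$ satisfies Duhamel's formula.

Since $6>\max\{p,3(p-1)/2\}$, solutions of Duhamel's formula that are bounded in $L^6$ are unique, and the classical solution continues as long as its $L^6$-norm is bounded [21], [17, Sect. 15]. This contradicts the choice of $\phi$. ∎

## Appendix

### A.1. Proof of Lemma 2.1

Let $\mathfrak s=\lfloor c_1m/\log(\mathrm en/m)\rfloor$, where $c_1$ is a small absolute constant. If $\mathfrak s=0$, take $X=\{0\}$.

Otherwise, let $\Phi$ be an $m\times n$ matrix with independent symmetric entries $\pm m^{-1/2}$. With positive probability, its operator norm is at most $C\sqrt{n/m}$ and
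$$|(\mathbf 1-\Phi^\top\Phi)v\cdot v'|\le\tfrac12|v|_{\ell^2}|v'|_{\ell^2}$$
for all $v$ and $v'$ with at most $\mathfrak s$ nonzero entries each. The first property is [20, Thm. 4.4.5]. The second follows from the restricted isometry property of order $2\mathfrak s$ [3, Thm. 5.2].

Fix such a matrix, and let $X$ be the range of $\Phi^\top$. We use a truncation iteration in the spirit of [15]. Let $\mathcal H$ retain the $\mathfrak s$ entries of largest modulus, so that $|v-\mathcal Hv|_{\ell^\infty}\le\mathfrak s^{-1/2}|\mathcal Hv|_{\ell^2}$. Put
$$x^0=x,\qquad x^{i+1}=(\mathbf 1-\Phi^\top\Phi)\mathcal Hx^i.$$
Then
$$|\mathcal Hx^{i+1}|_{\ell^2}^2=x^{i+1}\cdot\mathcal Hx^{i+1}\le\tfrac12|\mathcal Hx^i|_{\ell^2}|\mathcal Hx^{i+1}|_{\ell^2},$$
so $|\mathcal Hx^i|_{\ell^2}\le2^{-i}|x|_{\ell^2}$.

Set $x'=\sum_i\Phi^\top\Phi\mathcal Hx^i\in X$. Telescoping gives $x-x'=\sum_i(x^i-\mathcal Hx^i)$, whose $\ell^\infty$-norm is at most $2\mathfrak s^{-1/2}|x|_{\ell^2}$. Finally, $|\Phi\mathcal Hx^i|_{\ell^2}^2\le\frac32|\mathcal Hx^i|_{\ell^2}^2$, so $|x'|_{\ell^2}\le C\sqrt{n/m}\,|x|_{\ell^2}$. ∎

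### A.2. Proof of Lemma 2.2

After dividing each row by its diagonal entry, we may assume $X_{jj}=1$. Select each index independently with probability $1/(2D)$. Call a selected index $j$ good if the sum of $\min\{1,X_{ji}^2\}$ over the other selected indices is less than $1$.

By Markov's inequality, a selected index is good with probability at least $1/2$. So some selection has $n'\ge n/(4D)$ good indices. The submatrix $X'$ on these indices has trace $n'$, and the sum of the squares of its entries is at most $2n'$. The inequality $(\operatorname{tr}X')^2\le\operatorname{rank}X'\cdot\sum_{j,i}(X'_{ji})^2$ gives $\operatorname{rank}X'\ge n'/2$. ∎

### A.3. Proof of Lemma 2.3

Let $\mathcal V=\{v:|v|_{\ell^\infty}\le\delta,\ |v|_{\ell^2}^2\le\delta\}$, and suppose that no index $j$ works. By convex separation in the dual of $X$, for each $j$ there is $x^j\in X$ with $x^j_j=1$ and $v\cdot x^j<1$ for all $v\in\mathcal V$.

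Let $N_j=\sum_i\min\{1,(x_i^j)^2\}$. Truncate the entries of $x^j$ to $[-1,1]$ and divide by $N_j$. The resulting vector $v$ satisfies
$$|v|_{\ell^\infty}\le1/N_j,\qquad|v|_{\ell^2}^2=1/N_j,\qquad v\cdot x^j\ge1.$$
So $v\notin\mathcal V$, which forces $N_j<1/\delta$. Lemma 2.2, applied to the matrix with rows $x^j$, gives $M\ge n\delta/8=9M/8$. This is a contradiction. ∎
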